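# A Kalman-type criterion for the absence of chattering in self-adjoint parabolic control problems with terminal observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of steering the system $\partial_t y+Ay=ub$ as close as possible to a desired terminal state by a scalar control with values in $[-1,1]$. The operator $A$ is self-adjoint and bounded below, the actuator $b$ lies in the dual of the form domain, and the system is approximately controllable. We prove that the optimal control has finitely many switching points for every unreachable desired state if and only if no nonzero $w\in D(A^\infty)$ satisfies $\langle b,A^kw\rangle=0$ for all $k\ge0$. An equivalent condition is that the Krein string of the system has well-ordered support. As an application, we determine how small the coefficients of a power series $\sum\beta_mz^{\alpha_m}$ with prescribed integer exponents $\alpha_m\ge m$ can be if it changes sign infinitely often on $(0,1)$. For example, the decay $\beta_m=O(m^{-\exp(c\sqrt{\ln\ln m})})$ is attainable for every such sequence of distinct exponents exactly when $c\le\sqrt{\ln4}$.

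## 1. Introduction

We study the optimal control problem

$$
\left.\begin{aligned}
\text{Minimize }\ &\tfrac12\|y(T)-y_d\|_H^2\\
\text{w.r.t. }\ &y\in L^2(0,T;V)\cap H^1(0,T;V^*),\quad u\in L^2(0,T),\\
\text{s.t. }\ &\partial_ty+Ay=u\,b\ \text{ in }(0,T),\qquad y(0)=0,\\
\text{and }\ &-1\le u\le1\ \text{ a.e. in }(0,T).
\end{aligned}\ \right\}\tag{P}
$$

Here $H\neq\{0\}$ is a real separable Hilbert space, and $A$ is a self-adjoint operator in $H$ that is bounded below and has form domain $V$. The actuator $b\in V^*$, the time $T>0$, and the desired state $y_d\in H$ are given. The functions

$$f_w(s):=\langle b,e^{-sA}w\rangle,\qquad s>0,\ w\in H,$$

are called *switching functions*. We assume throughout that the system is approximately controllable, that is,

$$f_w\equiv0\quad\Longrightarrow\quad w=0.\tag{AC}$$

An optimal control is *chattering* if the optimal value is positive and the control is bang-bang with infinitely many switching points. Our aim is to identify the pairs $(A,b)$ for which no desired state produces such a control. The answer, Theorem 5.2, is that they are exactly the pairs that satisfy Kalman's rank condition on smooth vectors:

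$$w\in D(A^\infty),\quad\langle b,A^kw\rangle=0\ \ \forall k\ge0\qquad\Longrightarrow\qquad w=0.\tag{K}$$

We first describe the background. In dimension $n<\infty$, conditions (AC) and (K) coincide, and Feldbaum's theorem [9] bounds the number of switching points by $n-1$. For unbounded $A$, rank conditions have been studied as sufficient conditions for approximate controllability, for which they are no longer necessary; see Triggiani [17]. For parabolic equations, the bang-bang principle says only that switching points cannot accumulate before $T$; see [18, Section 3.2.4]. Finiteness is known for boundary control of a rod with a supremum-norm objective [10, 12]. For the $L^2$-objective, it is known under conditions on the terminal value of the adjoint state [7, 20]. Tröltzsch [19] constructed optimal controls with finitely many prescribed switching points. Christof [5] then showed that chattering does occur for the one-dimensional heat equation with Neumann boundary control.

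The construction in [5] rests on a theorem about power series. For *arbitrary* integers $\alpha_m\ge m$, it provides a series $\sum\beta_mz^{\alpha_m}$ with infinitely many sign changes on $(0,1)$ whose coefficients lie in every $\ell^q$, $q>1$, though not in $\ell^1$. In terms of (P), the exponents are eigenvalues, and each coefficient is a modal coefficient of $b$ times one of the residual $y(T)-y_d$. The theorem thus suggests that the spectrum is no obstacle to chattering and that only the actuator can be one. This raises two questions:

*Which actuators rule out chattering for all desired states? How small can the coefficients in the power series theorem be made?*

To our knowledge, neither has been studied. Theorem 5.2 answers the first. Proposition 4.3 answers the second for any given exponents and any bounded positive majorant. Theorem 4.4 finds the sharp rates when the exponents are arbitrary, as they are in [5]:

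- For all integers $\alpha_m\ge m$, one can achieve $\beta_m=O(m^{-c\ln\ln m/\ln\ln\ln m})$ if and only if $c\le1$.
- For all pairwise distinct integers $\alpha_m\ge m$, one can achieve $\beta_m=O(m^{-\exp(c\sqrt{\ln\ln m})})$ if and only if $c\le\sqrt{\ln4}$.

The delicate part of the main theorem is that (K) excludes chattering. If $b\in D(A^\infty)$ and the zeros of $f_w$ accumulate at $0$, then Rolle's theorem shows that $w$ is orthogonal to all $A^kb$. Chattering is therefore impossible if these vectors span a dense subspace of $H$. This argument gives no smoothness of $w$, however, and the density condition is not necessary. Indeed, Corollary 5.4 exhibits a heat equation without chattering in which every $D(A^k)$ contains a nonzero $w$ such that $f_w$ vanishes to infinite order at $0$. We proceed as follows.

i) By Krein's inverse spectral theorem, we represent $(A,b)$ as a rod with a measure as its heat capacity (a *string*), heated at its left end.

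ii) If the support of this measure is well-ordered, every $w\ne0$ has a first atom at which it does not vanish. This atom fixes the sign of $f_w$ near $0$.

iii) If the support is not well-ordered, we construct a vector that violates (K).

iv) From such a vector, we obtain an oscillating switching function and then a chattering control.

Several ingredients are borrowed. The passage from a switching function to a desired state is that of [5, 19], and the idea of adding sign changes one at a time is used in [5]. Step ii) uses the representation of diffusion hitting times as sums of exponential random variables [13, 14]. Step iii) adapts the Mittag-Leffler argument known from the study of powers of symmetric operators [16]. Section 4 uses de Branges' theorem on weighted polynomial approximation [6]; see [1] for that approximation problem on discrete sets.

Section 2 fixes the notation. Section 3 treats switching functions without reference to optimization. Section 4 is devoted to discrete spectra and power series, and Section 5 returns to (P).

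## 2. Basic notation

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $H$, and $\langle\cdot,\cdot\rangle$ for the pairing of $V^*$ and $V$, where $V\subset H\subset V^*$. We set $D(A^\infty):=\bigcap_kD(A^k)$.

Replacing $A$ by $A+\omega$ with $\omega\in\mathbb R$ multiplies $f_w$ by $e^{-\omega s}$ and affects neither (AC) nor (K). **In Sections 2–4, we therefore assume $A\ge1$.** The norms $\|w\|_k:=\|A^kw\|$ then increase with $k$. Every $f_w$ is real-analytic on $(0,\infty)$ and is $O(s^{-1/2})$, and its Laplace transform at $r>0$ equals $\langle b,(A+r)^{-1}w\rangle$.

By (AC), the vector $A^{-1/2}b\in H$ is cyclic. The spectral theorem thus provides a positive measure $\sigma\neq0$ on $[1,\infty)$ with

$$L:=\int\lambda^{-1}\,d\sigma(\lambda)<\infty$$

and a unitary identification $H=L^2(\sigma)$ under which $A$ is multiplication by $\lambda$ and $\langle b,v\rangle=\int v\,d\sigma$.

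A family $(c_\lambda)$ is *rapidly decreasing* if $c_\lambda=O(\lambda^{-N})$ as $\lambda\to\infty$ for every $N$. A subset of $\mathbb R$ is *well-ordered* if it contains no infinite strictly decreasing sequence. Such a set is countable, and each of its nonempty subsets has a least element. The symbols $\wedge$ and $\vee$ denote minimum and maximum.

## 3. An auxiliary result on switching functions

We use the following classical theorem; see [11], [8, Chapters 5 and 6], and the summary in [14, Sections 1–3].

**Theorem 3.1 (Krein).** *There is exactly one positive Radon measure $\mu$ on $[0,L)$ with $0\in S:=\operatorname{supp}\mu$ such that the functions defined by*

$$\varphi_r(x)=1+r\int_{[0,x]}(x-\xi)\varphi_r(\xi)\,d\mu(\xi)\quad(r\in\mathbb R),\qquad\chi_r(x)=\varphi_r(x)\int_x^L\frac{d\xi}{\varphi_r(\xi)^2}\quad(r\ge0)$$

*satisfy*

$$\int\frac{\varphi_{-\lambda}(x)\varphi_{-\lambda}(\xi)}{\lambda+r}\,d\sigma(\lambda)=\varphi_r(x\wedge\xi)\,\chi_r(x\vee\xi)\qquad\forall x,\xi\in S,\ r>0.\tag{3.1}$$

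*The map $v\mapsto\int v\,\varphi_{-\lambda}\,d\mu$ extends from compactly supported functions to a unitary operator from $L^2(\mu)$ onto $L^2(\sigma)$. For each $x\in[0,L)$, one has $\varphi_r(x)=\prod_j(1+r/\zeta_j)$ with a possibly finite or empty family of numbers $\zeta_j>0$ such that $\sum_j1/\zeta_j<\infty$.*

We call $\mu$ the *string* of $(A,b)$, and in this section we identify $H$ with $L^2(\mu)$. Since $\sigma$ is supported in $[1,\infty)$, formula (3.1) persists for $r=0$ by dominated convergence. Using $\varphi_r(0)=1$, we obtain for all $r\ge0$

$$((A+r)^{-1}v)(x)=\int\varphi_r(x\wedge\xi)\chi_r(x\vee\xi)v(\xi)\,d\mu(\xi),\qquad\langle b,(A+r)^{-1}v\rangle=\int\chi_rv\,d\mu.\tag{3.2}$$

These identities hold first for compactly supported $v$. The second shows that $\chi_r\in L^2(\mu)$, so both extend to all $v\in H$. Put $G:=A^{-1}$ and $\Phi(v):=\langle b,Gv\rangle$. As $\varphi_0=1$ and $\chi_0(x)=L-x$, the case $r=0$ reads

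$$\Phi(v)=\int(L-\xi)v(\xi)\,d\mu(\xi),\qquad(Gv)(x)=\Phi(v)-\int_{[0,x)}(x-\xi)v(\xi)\,d\mu(\xi).\tag{3.3}$$

**Lemma 3.2 (Well-ordered strings do not oscillate).** *If $S$ is well-ordered and $w\in H\setminus\{0\}$, then $f_w$ has no zero in some interval $(0,\delta)$.*

*Proof.* Since $S$ is countable, $\mu$ is purely atomic. Let $x_0$ be the least atom with $w(x_0)\ne0$. We may assume $w(x_0)>0$. Evaluation at an atom is continuous on $H$. Hence $h(s):=(e^{-sA}w)(x_0)$ is bounded and continuous on $[0,\infty)$, and $h>0$ on some interval $[0,\delta]$. As $w=0$ holds $\mu$-a.e. on $[0,x_0)$, (3.2) gives, for $r>0$,

$$\int_0^\infty e^{-rs}h(s)\,ds=\varphi_r(x_0)\int\chi_rw\,d\mu=\varphi_r(x_0)\int_0^\infty e^{-rs}f_w(s)\,ds.$$

By the product formula, $1/\varphi_r(x_0)$ is the Laplace transform of a probability measure $\varrho$ on $[0,\infty)$. It is the law of $\sum_jZ_j/\zeta_j$, where the $Z_j$ are independent standard exponential variables. Uniqueness of the Laplace transform yields

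$$f_w(s)=\int_{[0,s]}h(s-\tau)\,d\varrho(\tau)$$

for almost all $s>0$, and for all $s>0$ by right-continuity. If $\varrho([0,s])=0$ for some $s>0$, then $f_w$ vanishes on $(0,s)$ and thus identically, contrary to (AC). Therefore $f_w>0$ on $(0,\delta)$. ∎

**Lemma 3.3 (All other strings violate the rank condition).** *If $S$ is not well-ordered, then (K) fails.*

*Proof.* Let $x_j\in S$ decrease strictly to some $a\ge0$. Define

$$X_0:=\{v\in H\mid v=0\ \mu\text{-a.e. on }[0,a]\}\neq\{0\},\qquad X_{n+1}:=G(X_n\cap\ker\Phi).$$

By (3.3), $X_1\subset X_0$. Induction gives $X_{n+1}\subset X_n\subset D(A^n)$ and

$$\langle b,A^kv\rangle=0\qquad\forall v\in X_n,\ 0\le k<n.\tag{3.4}$$

We claim that $X_{n+1}$ is dense in $X_n$ with respect to $\|\cdot\|_n$.

*Base step.* Let $g\in X_0$ be orthogonal to $X_1$. The functional $(Gg,\cdot)$ vanishes on $X_0\cap\ker\Phi$, so it equals $\kappa\Phi$ on $X_0$ for some $\kappa\in\mathbb R$. Thus $(Gg)(x)=\kappa(L-x)$ for $\mu$-a.a. $x>a$. The representative of $Gg$ in (3.3) is continuous, so equality holds at every $x_j$. This means

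$$\Phi(g)-\kappa(L-a)+\kappa(x_j-a)=\int_{(a,x_j)}(x_j-\xi)g(\xi)\,d\mu(\xi)=o(x_j-a).$$

Letting $j\to\infty$ gives first $\Phi(g)=\kappa(L-a)$ and then $\kappa=0$. Hence $(Gg,g)=0$, and so $g=0$.

*Induction step.* A dense subspace of a normed space meets the kernel of a continuous functional in a dense subspace of that kernel. If $X_{n+1}$ is $\|\cdot\|_n$-dense in $X_n$, then $X_{n+1}\cap\ker\Phi$ is therefore $\|\cdot\|_n$-dense in $X_n\cap\ker\Phi$. Since $\|Gv\|_{n+1}=\|v\|_n$, the claim follows for $n+1$.

Now choose $v_n\in X_n$ successively with $\|v_0\|=1$ and $\|v_{n+1}-v_n\|_n\le2^{-n-2}$. This sequence converges in every norm $\|\cdot\|_k$ to some $v\in D(A^\infty)$ with $\|v\|\ge1/2$. By (3.4), $\langle b,A^kv\rangle=0$ for all $k$. ∎

**Lemma 3.4 (Construction of oscillations).** *If (K) fails, then there exist $w\in D(A^\infty)$ and $s_n\downarrow0$ such that $(-1)^nf_w(s_n)>0$ for all $n\ge1$.*

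*Proof.* Let $v\ne0$ violate (K), and put $g:=f_v$. Then $g\in C^\infty([0,\infty))$, $g^{(k)}=f_{(-A)^kv}$, and $g^{(k)}(0)=0$ for all $k$. Set $g_n:=\sum_{k=0}^n|g^{(k)}|$. For no $n\geq0$ and $C,\delta>0$ can the estimate

$$|g^{(n+1)}|\le Cg_n\quad\text{on }(0,\delta)\tag{3.5}$$

hold. Indeed, it would imply $g_n(s)\le(1+C)\int_0^sg_n$. Gronwall's lemma would then give $g=0$ on $(0,\delta)$, contradicting analyticity and (AC).

Start with $w_0:=0$ and $s_0:=1$. Suppose that $w_j\in\operatorname{span}\{v,\dots,A^jv\}$ and $s_j>0$ have been chosen for $j\le n$, with $\delta_j:=(-1)^jf_{w_j}(s_j)>0$ for $1\le j\le n$. Take $\varepsilon>0$ so small that

$$\varepsilon\|A^{n+1}v\|_n\le2^{-n},\qquad\varepsilon|g^{(n+1)}(s_j)|\le2^{-n-1}\delta_j\quad(1\le j\le n).$$

The function $|f_{w_n}|$ is bounded by a multiple of $g_n$. Since (3.5) fails, there is $s_{n+1}\in(0,s_n/2)$ with $\varepsilon|g^{(n+1)}(s_{n+1})|>|f_{w_n}(s_{n+1})|$. Define $w_{n+1}:=w_n\pm\varepsilon A^{n+1}v$, choosing the sign so that $\delta_{n+1}>0$.

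The $w_n$ converge in every norm $\|\cdot\|_k$ to some $w\in D(A^\infty)$, and

$$(-1)^jf_w(s_j)\ge\delta_j\Big(1-\sum_{n\ge j}2^{-n-1}\Big)>0\qquad\forall j\ge1.\qquad∎$$

**Theorem 3.5 (Dichotomy for switching functions).** *Let $A\ge1$ be self-adjoint, let $b\in V^*$, and assume (AC). The following are equivalent:*

i) *Condition (K) holds.*

ii) *The string of $(A,b)$ has well-ordered support.*

iii) *For every $w\in H\setminus\{0\}$, the function $f_w$ has no zero in some interval $(0,\delta)$.*

iv) *There is no $w\in D(A^\infty)$ such that $f_w$ changes sign in every interval $(0,\delta)$.*

*These conditions imply $b\in D(A^\infty)$.*

*Proof.* Lemma 3.3 gives i) ⇒ ii), and Lemma 3.2 gives ii) ⇒ iii). The implication iii) ⇒ iv) is trivial, and Lemma 3.4 gives iv) ⇒ i).

For the last assertion, assume ii). If $S$ is finite, then $H$ is finite-dimensional and there is nothing to prove. Otherwise, let $0=x_0<x_1<\dots$ be the first elements of $S$. They are isolated in $S$ and hence are atoms. Put $e_n:=\mathbf 1_{\{x_n\}}/\mu(\{x_n\})$. By (3.3), $\langle b,Gv\rangle=(Gv)(0)$ for all $v$, so $b=e_0$. Also by (3.3),

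$$G(e_n-e_{n+1})=(x_{n+1}-x_n)\mathbf 1_{[0,x_n]}\quad\text{on }S.$$

The linear span of the $e_n$ therefore lies in $D(A)$ and is invariant under $A$. ∎

## 4. Discrete spectra and power series

Let $\Sigma\subset[1,\infty)$ be an infinite set with $\sum_{\lambda\in\Sigma}\lambda^{-d}<\infty$ for some $d>0$. For an infinite set $\Lambda\subset\Sigma$ with $\sum_{\lambda\in\Lambda}1/\lambda<\infty$ and for $\lambda\in\Lambda$, put

$$F_\Lambda(z):=\prod_{\eta\in\Lambda}\Big(1-\frac z\eta\Big),\qquad D_\Lambda(\lambda):=\lambda|F_\Lambda'(\lambda)|=\prod_{\eta\in\Lambda\setminus\{\lambda\}}\Big|1-\frac\lambda\eta\Big|.$$

We call such a set $\Lambda$ an *oscillation set* for a positive family $B=(B_\lambda)_{\lambda\in\Sigma}$ if

$$\frac{\ln(B_\lambda D_\Lambda(\lambda))}{\ln\lambda}\to\infty\qquad\text{as }\lambda\to\infty,\ \lambda\in\Lambda.$$

Multiplying $B_\lambda$ by a fixed power of $\lambda$ does not change the oscillation sets.

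We need de Branges' theorem [6] in the form stated in [2, Theorem D]. Let $W:\mathbb R\to[1,\infty]$ be lower semicontinuous with $|x|^n/W(x)\to0$ as $|x|\to\infty$ for every $n$. Let $C(W)$ be the space of continuous functions $g$ with $g/W\to0$ at infinity, with the seminorm $\sup|g|/W$. If the polynomials are not dense in $C(W)$, then there is a nonpolynomial entire function $E$ of zero exponential type, with only real and simple zeros, such that $\sum_{E(\lambda)=0}W(\lambda)/|E'(\lambda)|<\infty$.

**Proposition 4.1 (The rank condition in terms of modes).** *Let $H=\ell^2(\Sigma)$, let $A$ be multiplication by $\lambda$, and let $b=(b_\lambda)\in V^*$ have no zero entry. Then (AC) holds, and (K) fails if and only if $(|b_\lambda|)$ has an oscillation set.*

*Proof.* Condition (AC) follows from the uniqueness of the coefficients of a Dirichlet series.

We first note that

$$\sum_{\lambda\in\Lambda}\frac{\lambda^k}{F_\Lambda'(\lambda)}=0\qquad\forall k\ge0\tag{4.1}$$

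whenever $(1/F_\Lambda'(\lambda))$ is rapidly decreasing. Indeed, let $F_n$ be the product over the $n$ smallest elements of $\Lambda$. For $n\ge k+2$, the residue theorem gives (4.1) for $F_n$. At the zeros of $F_n$, we have $|F_n'|\ge|F_\Lambda'|$, because the omitted factors lie in $(0,1)$. Dominated convergence proves (4.1).

Suppose that $\Lambda$ is an oscillation set, and define

$$w_\lambda:=\frac1{b_\lambda F_\Lambda'(\lambda)}\quad(\lambda\in\Lambda),\qquad w_\lambda:=0\quad(\lambda\notin\Lambda).\tag{4.2}$$

Then $w$ is rapidly decreasing, so $0\neq w\in D(A^\infty)$. As $b_\lambda=O(\lambda^{1/2})$, the family $(b_\lambda w_\lambda)$ is rapidly decreasing as well. By (4.1), $w$ violates (K).

Conversely, let $w\ne0$ violate (K). The family $c_\lambda:=b_\lambda w_\lambda$ is rapidly decreasing. Set $W(\lambda):=\lambda^{-d}/|c_\lambda|$ where $c_\lambda\ne0$, and $W:=\infty$ elsewhere on $\mathbb R$. After scaling $w$, we have $W\ge1$. The map $g\mapsto\sum c_\lambda g(\lambda)$ is a nonzero continuous functional on $C(W)$ that annihilates the polynomials.

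Let $E$ be given by de Branges' theorem. Its zero set $\Lambda$ lies in $\Sigma$. By the theorems of Hadamard and Lindelöf [15, Lectures 4 and 5], a function of zero exponential type with only positive zeros satisfies $\sum_{\lambda\in\Lambda}1/\lambda<\infty$ and $E=E(0)F_\Lambda$. The set $\Lambda$ is infinite because $E$ is not a polynomial. For some $\varepsilon>0$, we have $|F_\Lambda'|\ge\varepsilon W$ on $\Lambda$, and so

$$|b_\lambda|D_\Lambda(\lambda)\ge\varepsilon\lambda^{1-d}/|w_\lambda|.$$

Since $w$ is rapidly decreasing, $\Lambda$ is an oscillation set. ∎

**Lemma 4.2 (Sparse sets).** *Let $\Lambda=\{\lambda_1,\lambda_2,\dots\}$ satisfy $\lambda_1\ge2$ and $\lambda_{k+1}\ge\lambda_k^2$. Then*

$$D_\Lambda(\lambda_k)\ge c_0^2\lambda_k^{k-2},\qquad c_0:=\prod_{i\ge1}(1-2^{-i})>0.$$

*In particular, every positive family on $\Sigma$ that is not rapidly decreasing has an oscillation set.*

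*Proof.* We have

$$D_\Lambda(\lambda_k)=\frac{\lambda_k^{k-1}}{\lambda_1\cdots\lambda_{k-1}}\prod_{j\ne k}\Big(1-\frac{\lambda_j\wedge\lambda_k}{\lambda_j\vee\lambda_k}\Big).$$

Here $\lambda_1\cdots\lambda_{k-1}\le\lambda_k$, and each quotient in the last product is at most $2^{-|j-k|}$. This proves the estimate. If $B_\lambda\ge\lambda^{-N}$ for infinitely many $\lambda$, choose $\Lambda$ among these. ∎

We now turn to the power series of [5],

$$P(z)=\sum_{m=1}^\infty\beta_mz^{\alpha_m},\qquad\alpha_m\in\mathbb N,\quad\alpha_m\ge m,\quad\beta_m\in\mathbb R.$$

We say that $P$ *oscillates* if it changes sign infinitely often on $(0,1)$. If the coefficients are bounded, the sign changes then accumulate only at $1$, and the radius of convergence is one.

**Proposition 4.3 (Prescribed exponents and majorants).** *Let $\alpha_m\ge m$ be integers, and let $(\gamma_m)$ be a bounded positive sequence. Put $\Sigma:=\{\alpha_m\mid m\in\mathbb N\}$ and $B_\lambda:=\sum_{\alpha_m=\lambda}\gamma_m$. An oscillating series with $|\beta_m|\le\gamma_m$ for all $m$ exists if and only if $B$ has an oscillation set.*

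*Proof.* Suppose that $B$ has an oscillation set. Since $B_\lambda=O(\lambda)$, the family $b_\lambda:=\lambda^{-2}B_\lambda$ lies in $\ell^2(\Sigma)$. Proposition 4.1 and Lemma 3.4 give $w$ with $\|w\|\le1$ such that $f_w$ changes sign infinitely often. For $\beta_m:=\gamma_m\alpha_m^{-2}w_{\alpha_m}$, we have $P(e^{-s})=f_w(s)$.

Conversely, let $P$ oscillate with $|\beta_m|\le\gamma_m$. By Lemma 4.2, we may assume that $B$ is rapidly decreasing. Put $b_\lambda:=\lambda B_\lambda$ and $w_\lambda:=b_\lambda^{-1}\sum_{\alpha_m=\lambda}\beta_m$. Then $b,w\in\ell^2(\Sigma)$ and $f_w(s)=P(e^{-s})$. By Theorem 3.5, (K) fails, and Proposition 4.1 gives an oscillation set. ∎

**Theorem 4.4 (Sharp decay rates for arbitrary exponents).** *Let $c>0$.*

a) *An oscillating series with*
$$\beta_m=O\big(m^{-c\ln\ln m/\ln\ln\ln m}\big)$$
*exists for every sequence of integers $\alpha_m\ge m$ if and only if $c\le1$.*

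b) *An oscillating series with*
$$\beta_m=O\big(m^{-\exp(c\sqrt{\ln\ln m})}\big)$$
*exists for every sequence of pairwise distinct integers $\alpha_m\ge m$ if and only if $c\le\sqrt{\ln4}$. For larger $c$, there is a strictly increasing counterexample.*

*Proof.* Let $\psi(a):=c\ln a/\ln\ln a$ in case a) and $\psi(a):=\exp(c\sqrt{\ln a})$ in case b). We only use large arguments, for which $\psi$ is increasing. Put $\Psi(a):=a\psi(a)$. Define $\gamma_m:=e^{-\Psi(\ln m)}$ for large $m$ and $\gamma_m:=1$ otherwise. Constant factors do not affect oscillation, so by Proposition 4.3 we have to decide whether the associated family $B$ has an oscillation set.

For existence, it suffices to treat the critical values of $c$. By Lemma 4.2, we may assume that $B$ is rapidly decreasing. Since $\gamma_m\le B_{\alpha_m}$, this gives

$$\ln\alpha_m=o(\Psi(\ln m)).\tag{4.3}$$

*Step 1: Existence in a) for $c=1$.* Take $m_1$ large, and define $\lambda_k:=\alpha_{m_k}$ and $m_{k+1}:=\lambda_k^2$. Then $\Lambda:=\{\lambda_k\}$ is as in Lemma 4.2. Put $l_k:=\ln\ln m_k$ and $p_k:=\psi(\ln m_k)=l_k/\ln l_k$. By (4.3), $l_k<l_{k+1}\le l_k+\ln p_k$. Hence

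$$p_{k+1}\le\frac{l_k+\ln p_k}{\ln l_k}=p_k+1-\frac{\ln\ln l_k}{\ln l_k}\le p_k+1-\frac1{p_k}.$$

In particular, $p_k\le p_1+k$. Inserting this in the last term and summing, we find $k-p_k\to\infty$, because the harmonic series diverges. Now $B_{\lambda_k}\ge m_k^{-p_k}\ge\lambda_k^{-p_k}$, and so

$$B_{\lambda_k}D_\Lambda(\lambda_k)\ge c_0^2\lambda_k^{k-2-p_k}.$$

Thus $\Lambda$ is an oscillation set.

*Step 2: Existence in b) for $c=\sqrt{\ln4}$.* Note that $\psi(5a)/\psi(a)\to1$ and $\psi(a)=o(a)$. For large $a$, at least $e^{4a}$ indices satisfy $4a\le\ln m\le5a$. By (4.3), their exponents satisfy $4a\le\ln\alpha_m\le\Psi(a)/e$. By the pigeonhole principle, there is $a'\in[4a,\Psi(a)/e]$ such that $[e^{a'},e^{a'+1}]$ contains at least

$$e^{4a}/\Psi(a)\ge4\psi(a')+1$$

of these exponents.

Starting from a large $a_0$, define $a_{k+1}:=a_k'$. Put $n_0:=0$ and $n_k:=\lceil4\psi(a_k)\rceil$ for $k\ge1$. Let $\Lambda_k$ consist of $n_k-n_{k-1}$ of the exponents found in passing from $a_{k-1}$ to $a_k$. The set $\Lambda:=\bigcup_k\Lambda_k$ is infinite. From $n_i\le e^{a_i/4}$ and $a_{i+1}\ge4a_i$, we get

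$$\sum_{i>k}\sum_{\eta\in\Lambda_i}\frac1\eta\le2e^{-3a_k}.\tag{4.4}$$

Let $\lambda\in\Lambda_{k+1}$ with $k\ge1$. Write $a,a',n,n'$ for $a_k,a_{k+1},n_k,n_{k+1}$. The factors of $D_\Lambda(\lambda)$ obey the following bounds.

- Each of the $n$ factors from earlier blocks is at least $e^{a'-a-2}$.
- Each factor from the same block is at least $e^{-a'-1}$, since the exponents are distinct integers.
- The product over all later blocks is at least $1/e$, by (4.4).

Therefore

$$\ln(B_\lambda D_\Lambda(\lambda))\ge-5a\psi(5a)+n(a'-a-2)-(n'-n)(a'+1)-1.$$

Put $p:=\psi(a)$, $\rho:=a'/a\in[4,p/e]$, and $t:=\ln\rho/\ln p\le1-1/\ln p$. Then

$$\ln\psi(a')=\sqrt{(\ln p)^2+\ln4\,\ln\rho}\le\ln p+t\ln2,$$

so that $\psi(a')\le2^tp\le(1+t)p$. Using $5\psi(5a)\le6p$ and $n'=o(a')$, we arrive at

$$\frac{\ln(B_\lambda D_\Lambda(\lambda))}{a'}\ge p\Big(4(1-t)-\frac{10}\rho\Big)-O(1).$$

If $t\le1/4$, the first term on the right is at least $p/2$. If $t>1/4$, it is at least $4p/\ln p-10p^{3/4}$. Both bounds tend to infinity with $k$. Since $a'\le\ln\lambda\le a'+1$, the set $\Lambda$ is an oscillation set.

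*Step 3: Exponents for supercritical $c$.* In case a), fix $\theta\in(1,c)$. In case b), put $\theta:=2$ and fix an integer $R\ge2$ with

$$q:=\frac{2R}{R-1}<e^{c^2/2}.$$

We construct integers $M_0<M_1<\dots$, with $M_0$ large, by

$$M_k:=\big\lfloor M_{k-1}^{\,p_{k-1}/\nu_k}\big\rfloor,\qquad p_k:=\psi(\ln M_k).$$

The parameters $\nu_k$ will be nondecreasing and satisfy $2\le\nu_k\le p_{k-1}/\theta$, which ensures $M_k>M_{k-1}$.

If the parameter is kept fixed from some index on, then $l_k:=\ln\ln M_k$ satisfies $l_k-l_{k-1}=\ln p_{k-1}+O(1)$. The mean value theorem then gives

$$p_k-p_{k-1}\to c\ \text{ in case a)},\qquad\ln p_k-\ln p_{k-1}\to c^2/2\ \text{ in case b)}.\tag{4.5}$$

We choose the parameters in stages. The first stage starts at index $0$ with parameter $2$. A stage that starts at index $i$ keeps its parameter $\nu$ fixed and ends at the first $k>i$ with $p_k\ge\theta N_{i,k}$, where

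$$N_{i,k}:=\begin{cases}M_i+k-i+2&\text{in case a)},\\(R+1)(M_i+1)q^{k-i}+2&\text{in case b)}.\end{cases}$$

By (4.5) and the choice of $\theta$ and $q$, every stage ends. The next one starts at $k$ with parameter $\nu_{k+1}:=\nu\vee N_{i,k}$.

Set $\alpha_m:=m$ for $m\le M_0$; these indices form block $0$. On block $k\geq1$, given by $M_{k-1}<m\le M_k$, set

$$\alpha_m:=M_k\ \text{ in case a)},\qquad\alpha_m:=M_k^R+m\ \text{ in case b)}.$$

In case b), the sequence is strictly increasing. In both cases, every exponent $\lambda$ of block $k\geq1$ satisfies

$$B_\lambda\le\sum_{m>M_{k-1}}m^{-p_{k-1}}\le M_{k-1}^{1-p_{k-1}}\le M_k^{1-\nu_k}.\tag{4.6}$$

*Step 4: These exponents admit no oscillation set.* Suppose that $\Lambda$ is one. Let $j_k$ be the number of its elements from block $k$, and put $n_k:=j_0+\dots+j_k\le M_k$. There is $k^*$ such that $B_\lambda D_\Lambda(\lambda)\ge1$ for all $\lambda\in\Lambda$ from blocks $k\ge k^*$.

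In $D_\Lambda(\lambda)$, factors from earlier blocks are at most $\lambda$, and factors from later blocks are at most $1$. In case b), factors from the same block are at most $M_k^{1-R}$, and $\lambda\le M_k^{R+1}$. For $k\ge k^*$ with $j_k\ge1$, (4.6) thus yields

$$\begin{aligned}&j_k=1\ \text{ and }\ \nu_k-1\le n_{k-1}&&\text{in case a)},\\&\nu_k-1+(R-1)(j_k-1)\le(R+1)n_{k-1}&&\text{in case b)}.\end{aligned}\tag{4.7}$$

For all $k\ge k^*$, it follows that $n_k\le n_{k-1}+1$ in case a) and $n_k+1\le q(n_{k-1}+1)$ in case b).

Consider a stage that starts at some $i\ge k^*$ and ends at $k$. The last estimates give $n_k+1<N_{i,k}$ in case a) and $(R+1)n_k+1<N_{i,k}$ in case b). Since $\nu_{k+1}\ge N_{i,k}$, (4.7) forces $j_{k+1}=0$. Then $n_{k+1}=n_k$. As the parameters are nondecreasing, induction gives $j_l=0$ for all $l>k$. Hence $\Lambda$ is finite, a contradiction. ∎

## 5. Characterization of the problems with finitely many switches

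We return to (P), where $A$ need only be bounded below. Let $y_u$ denote the state associated with a control $u$. The following facts are standard; compare [5, 18, 19].

**Proposition 5.1 (Bang-bang principle and realization of residuals).** *Assume (AC). Problem (P) is solvable, and all optimal controls $\bar u$ have the same residual $w=y_{\bar u}(T)-y_d$. If $w\ne0$, then the optimal control is unique and satisfies*

$$\bar u(t)=-\operatorname{sgn}f_w(T-t)\quad\text{for a.a. }t\in(0,T).\tag{5.1}$$

*Every $w\in H\setminus\{0\}$ is the optimal residual for some $y_d\in H$.*

*Proof.* The set of reachable terminal states is convex and weakly compact, so it contains exactly one point nearest to $y_d$. We have

$$(y_u(T),w)=\int_0^Tu(t)f_w(T-t)\,dt.$$

An admissible $\bar u$ with residual $w$ is therefore optimal if and only if $\int_0^T(u-\bar u)(t)f_w(T-t)\,dt\ge0$ for all admissible $u$. If $w\ne0$, the zeros of $f_w$ in $(0,\infty)$ are isolated, and this condition is equivalent to (5.1). For the last assertion, define $\bar u$ by (5.1) and put $y_d:=y_{\bar u}(T)-w$. ∎

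Our main result follows.

**Theorem 5.2 (Criterion for the absence of chattering).** *Let $A$ be self-adjoint and bounded below, let $b\in V^*$, and assume (AC). Fix $T>0$ and $\omega\in\mathbb R$ with $A+\omega\ge1$. The following are equivalent:*

i) *For every $y_d\in H$ for which (P) has a positive optimal value, the optimal control has finitely many switching points.*

ii) *The only $w\in D(A^\infty)$ with $\langle b,A^kw\rangle=0$ for all $k\ge0$ is $w=0$.*

iii) *The string of $(A+\omega,b)$ has well-ordered support.*

*These conditions can hold only if $b\in D(A^\infty)$. If they fail, there is a desired state whose optimal control is chattering and whose optimal residual lies in $D(A^\infty)$.*

*Proof.* The zeros of a nontrivial switching function can accumulate in $[0,T]$ only at $0$. By Proposition 5.1, statement i) therefore says that no $f_w$ with $w\neq0$ changes sign in every interval $(0,\delta)$. The shift by $\omega$ preserves signs, (AC), and (K). All assertions now follow from Theorem 3.5 and the last part of Proposition 5.1. ∎

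**Remark 5.3.** In particular, the possibility of chattering does not depend on $T$. The problem in [5] is the case of the Neumann Laplacian on $(0,1)$ with $\langle b,v\rangle=v(1)$. Any nonzero $w\in C_c^\infty(0,1)$ violates (K), which recovers the main theorem of [5]. The same test functions work for self-adjoint elliptic operators with smooth coefficients in any dimension. Under (AC), every actuator that vanishes on a nonempty open subset of the domain thus admits chattering.

We finish with actuators that act on an entire rod.

**Corollary 5.4 (Heat equation with a fixed source profile).** *Let $H=L^2(0,1)$, and let $A=-\partial_x^2$ with homogeneous Neumann boundary conditions.*

i) *For $b(x)=\sum_{m\ge0}e^{-m^\tau}\cos(m\pi x)$ with $\tau>0$, chattering occurs for some desired state if and only if $\tau<1$.*

ii) *There is $b\in D(A^\infty)$ satisfying (AC) for which chattering never occurs, although every $D(A^k)$ contains some $w\ne0$ such that $f_w$ vanishes to infinite order at $0$.*

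*Proof.* i) No Fourier coefficient of $b$ vanishes, so (AC) holds. For $w=\sum_mw_m\cos(m\pi x)\in D(A^\infty)$, set

$$g(x):=w_0+\frac12\sum_{m\ge1}e^{-m^\tau}w_m\cos(m\pi x).$$

Then $\langle b,A^kw\rangle=(-1)^kg^{(2k)}(0)$. If $\tau\ge1$, the even function $g$ is real-analytic, and (K) follows.

If $\tau<1$, choose $\tau'\in(\tau,1)$ and a nonzero, even, $2$-periodic function $g$ of Gevrey order $1/\tau'$ that vanishes near $0$. Its Fourier coefficients are $O(e^{-\varepsilon m^{\tau'}})$ for some $\varepsilon>0$. The corresponding $w$ lies in $D(A^\infty)$ and violates (K).

ii) We work with $A+1$ in an orthonormal eigenbasis, so that $\Sigma=\{1+\pi^2m^2\mid m\ge0\}$. Choose $\Lambda_0\subset\Sigma$ as in Lemma 4.2, and put

$$b_\lambda:=\lambda^2/D_{\Lambda_0}(\lambda)\quad(\lambda\in\Lambda_0),\qquad b_\lambda:=e^{-\lambda}\quad(\lambda\notin\Lambda_0).$$

This family is positive and rapidly decreasing. Every infinite $\Lambda\subset\Sigma$ satisfies

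$$D_\Lambda(\lambda)\le\prod_{\eta\in\Sigma}(1+\lambda/\eta)\le(1+\lambda)e^{\sqrt\lambda}.$$

An oscillation set $\Lambda$ could therefore have only a finite number $N$ of elements outside $\Lambda_0$. Every subproduct of $D_{\Lambda_0}(\lambda)$ is at least $c_0$. We would thus get $b_\lambda D_\Lambda(\lambda)\le c_0^{-1}\lambda^{N+2}$ on $\Lambda\cap\Lambda_0$, a contradiction. By Proposition 4.1 and Theorem 5.2, chattering never occurs.

Now let $\Lambda$ consist of $\Lambda_0$ and $k$ further eigenvalues. The vector (4.2) satisfies $w_\lambda=O(\lambda^{-k-1})$, so it lies in $D(A^k)$. Its switching function is $\sum_{\lambda\in\Lambda}e^{-\lambda s}/F_\Lambda'(\lambda)$, which vanishes to infinite order at $0$ by (4.1). ∎

Theorem 5.2 concerns all desired states at once and does not decide whether a particular one leads to chattering. Self-adjointness enters its proof through Theorem 3.1. We do not know for which other generators of analytic semigroups condition (K) excludes chattering.

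## References

[1] A. Borichev and M. Sodin, The Hamburger moment problem and weighted polynomial approximation on discrete subsets of the real line, *J. Anal. Math.* 76 (1998).

[2] A. Borichev and M. Sodin, Krein's entire functions and the Bernstein approximation problem, *Illinois J. Math.* 45 (2001); arXiv:math/0007008. For proofs of Theorem D there, see [3, 4, 6].

[3] P. Koosis, *The Logarithmic Integral I*, Cambridge University Press, 1988.

[4] M. Sodin and P. Yuditskii, Another approach to de Branges' theorem on weighted polynomial approximation, *Israel Math. Conf. Proc.* 11 (1997).

[5] C. Christof, A bang-bang solution with infinitely many switching points for a parabolic boundary control problem with terminal observation, arXiv:2506.12768 (2025).

[6] L. de Branges, The Bernstein problem, *Proc. Amer. Math. Soc.* 10 (1959).

[7] V. Dhamo and F. Tröltzsch, Some aspects of reachability for parabolic boundary control problems with control constraints, *Comput. Optim. Appl.* 50 (2011).

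[8] H. Dym and H. P. McKean, *Gaussian Processes, Function Theory, and the Inverse Spectral Problem*, Academic Press, 1976.

[9] A. A. Feldbaum, Optimal processes in automatic control systems, *Avtomat. i Telemekh.* 14 (1953).

[10] K. Glashoff and N. Weck, Boundary control of parabolic differential equations in arbitrary dimensions: supremum-norm problems, *SIAM J. Control Optim.* 14 (1976).

[11] I. S. Kac and M. G. Krein, On the spectral functions of the string, *Amer. Math. Soc. Transl. Ser. 2* 103 (1974).

[12] A. Karafiat, The problem of the number of switches in parabolic equations with control, *Ann. Polon. Math.* 34 (1977).

[13] J. T. Kent, Eigenvalue expansions for diffusion hitting times, *Z. Wahrsch. Verw. Gebiete* 52 (1980).

[14] S. Kotani, Krein's strings whose spectral functions are of polynomial growth, *Kyoto J. Math.* 53 (2013); arXiv:1304.6786.

[15] B. Ya. Levin, *Lectures on Entire Functions*, American Mathematical Society, 1996.

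[16] K. Schmüdgen, On domains of powers of closed symmetric operators, *J. Operator Theory* 9 (1983).

[17] R. Triggiani, Extensions of rank conditions for controllability and observability to Banach spaces and unbounded operators, *SIAM J. Control Optim.* 14 (1976).

[18] F. Tröltzsch, *Optimal Control of Partial Differential Equations*, American Mathematical Society, 2010.

[19] F. Tröltzsch, On the bang-bang principle for parabolic optimal control problems, *Ann. Acad. Rom. Sci. Ser. Math. Appl.* 15 (2023).

[20] F. Tröltzsch and D. Wachsmuth, On the switching behavior of sparse optimal controls for the one-dimensional heat equation, *Math. Control Relat. Fields* 8 (2018); arXiv:1705.03191.
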